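# How Many Weighted Fits Does Spectral Risk Minimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SOREL minimizes a regularized spectral risk through a sequence of weighted empirical risk problems, and uses order $\epsilon^{-1/2}$ of them to reach squared distance $\epsilon$. We show that the correct exponent for this count is $1/3$, for convex Lipschitz losses, a strongly convex regularizer, and sufficiently large sample size and dimension. Let $H$ be the relative entropy of the spectrum with respect to uniform weights. In an explicit range of parameters, every deterministic method that solves $K$ weighted problems has squared error $\Omega(H^2/K^3)$, whatever proximal terms it adds. Randomization does not improve the exponent. Conversely, given an exact solver and unrestricted computation between calls, we attain the rate $K^{-3}$ up to one logarithmic factor. Our algorithm changes only the sample weights. It needs neither a proximal term nor smooth losses.

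## 1 Introduction

Many training routines accept a weight for each sample. A convenient way to optimize a risk-averse objective is therefore to call such a routine repeatedly, adjusting the weights between calls. We ask how many calls are needed for the problem

$$\min_{w\in\mathbb R^d}F(w):=R_\sigma(\ell(w))+g(w),\qquad R_\sigma(v)=\sum_{i=1}^n\sigma_iv_{[i]}.\tag{1}$$

Here $\ell=(\ell_1,\dots,\ell_n)$ collects the losses and $v_{[1]}\le\dots\le v_{[n]}$ are the sorted entries of $v$. The spectrum $\sigma$ is a nondecreasing probability vector.

Ge and Jiang [1] observed that reweighting by the current ranks can oscillate forever. Their algorithm SOREL adds proximal terms to both the weight update and the weighted problem, and has squared error of order $K^{-2}$ after $K$ outer iterations. They call this near-optimal by comparison with a lower bound for bilinear saddle problems [2]. That bound is normalized by an operator norm, however, and does not determine the complexity of (1) when each loss is separately Lipschitz.

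The answer depends on the spectrum mainly through

$$H=\mathrm{KL}(\sigma\|u)=\sum_i\sigma_i\log(n\sigma_i),\qquad u=\mathbf 1/n.$$

**Table 1.** Common spectra. The ESRM and extremile entries are limits as $n\to\infty$.

| Spectral risk | $H$ | $n\sigma_n$ |
|---|---|---|
| $\alpha$-CVaR, $\alpha n$ an integer | $\log(1/\alpha)$ | $1/\alpha$ |
| $\rho$-ESRM | $\log\frac{\rho}{1-e^{-\rho}}-1+\frac{\rho}{e^\rho-1}$ | $\frac{\rho}{1-e^{-\rho}}$ |
| $r$-extremile | $\log r-1+1/r$ | $r$ |
| Maximum loss | $\log n$ | $n$ |

**Our Contributions.** Suppose the losses are convex and $G$-Lipschitz, and $g$ is known and $\mu$-strongly convex. Squared errors below are in units of $G^2/\mu^2$.

i) We prove lower bounds for every nonuniform spectrum, using affine losses in dimension $d\ge4K+1$. Deterministic methods have error $\Omega(H^2/K^3)$ when $H\ge1/10$ and $3+\log(n\sigma_n)\le K\le n^{1/3}/4$. Randomized methods have error $\Omega(\|\sigma-u\|_1^2/K^3)$ when $K\le n/20$.

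ii) We give a deterministic algorithm with error $O\big((H^2+\log(2n\sigma_nK))/K^3\big)$ for all $n$ and $d$. It uses an exact, unmodified weighted solver and logarithmically many extra evaluations of $\ell$. Thus SOREL's rate can be improved polynomially while dropping its primal proximal term.

iii) We show that the constant in the convergence theorem of [1] must depend on $n$ or $\sigma$.

These results count solver calls. Our algorithm computes high-dimensional integrals and has very large constants, so we do not propose it for practical use.

## 2 Related work

**Optimization of Spectral Risks.** The stochastic methods of [3, 4] converge linearly on a smoothed objective, whereas SOREL treats (1) itself. Accelerated dual ascent with the entropy [5] has error $O(H/K^2)$. This is the best previous bound we know for nonlinear losses accessed only through weighted solves.

Stronger access gives other guarantees. Ball acceleration [6, 7] needs few full passes, but also makes many queries to individual losses. For smooth losses, methods that use all $n$ individual gradients converge linearly [8]. Our lower bounds do not apply to those models.

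**Matrix Games.** With affine losses, one weighted solve reduces to one multiplication by the data matrix on each side. For games over the full simplex, Karmarkar, O'Carroll and Sidford [9] reach accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir [10] prove a deterministic lower bound that matches up to logarithms, and Wu and Fang [11] prove randomized lower bounds. This exponent corresponds to our $K^{-3}$.

We borrow from [9] the principle that an unsuccessful step should improve a model of the matrix. In our setting there is no fixed matrix, since the losses are nonlinear and may be nonsmooth. We borrow from [10] an adversarial chain of orthogonal directions. Replacing its Gaussian columns by nested survival sets yields the factor $H$ and covers every spectrum.

**Techniques.** Our outer loop is an accelerated level method [12]. The weights come from a center-of-gravity method. Its potential is a weighted Wills functional [13], related to the inflated volumes used in contextual search [14]. Penalizing squared prediction errors in the weights follows [15]. Our randomized bound uses the fact that products with a Haar matrix leave the unexplored part Haar distributed [16]. The hidden determinant of such a matrix was used for optimization lower bounds in [17].

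## 3 Algorithm

Let $\Pi_\sigma$ be the convex hull of the permutations of $\sigma$, and let $L(w,\lambda)=\lambda^\top\ell(w)+g(w)$. Then $F(w)=\max_{\lambda\in\Pi_\sigma}L(w,\lambda)$. Every $q\in\Pi_\sigma$ satisfies $\mathrm{KL}(q\|u)\le H$ and $q_i\le\sigma_n$. We write $w^\star$ for the minimizer of $F$. Squares and square roots of vectors are entrywise.

**Assumption 1.** Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. The function $g$ is closed, proper and $\mu$-strongly convex. The method knows $\sigma,G,\mu$ and $g$.

In one *round*, a method chooses a probability vector $\lambda$ and a closed convex *stabilizer* $\psi$ that is finite somewhere on $\operatorname{dom}g$. It receives

$$w=\arg\min_v\{L(v,\lambda)+\psi(v)\}\quad\text{and}\quad\ell(w).$$

After $K$ rounds it outputs any point $\hat w$. An exact outer iteration of SOREL is a round with quadratic $\psi$. Evaluating $\ell$ at a point is a round in which $\psi$ is the indicator of that point. For $\psi=0$ we write $w(\lambda)$ for the minimizer and $\phi(\lambda)$ for the minimum.

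### 3.1 Challenges of Pure Reweighting

**Sensitive directions.** The dual function $\phi$ can be strongly curved, which limits gradient steps. For affine losses, the Lipschitz condition bounds a weighted Frobenius norm of the Jacobian, so few directions are this sensitive. We handle them with central cuts. A Gaussian smoothing of the volume prevents us from paying for the other directions.

**Nonlinear losses.** At a nearly optimal point, the losses are close to affine minorants on average under the optimal weights. This is enough to learn a useful linear model from loss values. Since the optimal weights are unknown, we charge the model's errors to all candidate weights at once.

### 3.2 The Centroid Reweighting Algorithm

By scaling, take $G=\mu=1$. The algorithm has two ingredients.

*An upper model.* Let $\mathcal W$ be the set of points where $\ell$ has been observed. Define

$$\bar\ell_i(w)=\max_{\|a\|\le1}\min_{v\in\mathcal W}\{\ell_i(v)+\langle a,w-v\rangle\},\qquad\bar F=R_\sigma(\bar\ell)+g.$$

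Taking $a\in\partial\ell_i(w)$ shows that $\bar F\ge F$.

*A centroid.* Fix $\kappa>0$. A *system* consists of a matrix $B\in\mathbb R^{(d+1)\times n}$ and a function $U$. On some nonempty polytope in $\Pi_\sigma$, $U$ equals $\kappa\,\mathrm{KL}(\cdot\|u)$ plus an affine function. Elsewhere $U=+\infty$. Put

$$V(x)=\min_q\Big\{U(q)+\tfrac12\|x-Bq\|^2\Big\},\qquad\Phi=-\log\int\frac{e^{-V(x)}\,dx}{(2\pi)^{(d+1)/2}}.\tag{2}$$

Let $q(x)$ be the unique minimizer in (2), and let $f\propto e^{-V}$ be the associated log-concave density. The *centroid* is $\bar q=\mathbb E_{x\sim f}\,q(x)\in\Pi_\sigma$.

**Algorithm 1** (target accuracy $\epsilon\in(0,1]$). Set $\Lambda=10^8$ and $\Gamma=\sqrt{2\log(8\Lambda n\sigma_n/\sqrt\epsilon)}$.

1. Compute $\hat w=w(u)$. Choose $\bar\lambda\in\arg\max_{\lambda\in\Pi_\sigma}L(\hat w,\lambda)$ and compute $w(\bar\lambda)$. Set $\Delta=2$.
2. While $\Delta>\epsilon$, run one phase and replace $\Delta$ by $3\Delta/4$.
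3. Output $\hat w$.

*Starting a phase.* Let $N=\lceil((H+\Gamma)^2/\Delta)^{1/3}\rceil$. For the duration of the phase, measure both points and function values in units of $\sqrt{\Delta/N}$. The losses remain 1-Lipschitz, the gap $\Delta$ becomes $\bar\Delta=\sqrt{\Delta N}$, and $g$ becomes $(\bar\Delta/N)$-strongly convex. Set

$$\phi_0=\phi(\bar\lambda),\qquad c=\phi_0+\tfrac34\bar\Delta,\qquad\kappa=8\Lambda/\bar\Delta,\qquad s_v(q)=L(v,q)-c.$$

The state consists of a function $U$, a matrix $M$ with rows $m_i\in\mathbb R^d$, and a probability measure $\nu$ on $\mathcal W$. Initially $M=0$, $\nu$ is the point mass at $\hat w$, and $U=\kappa\,\mathrm{KL}(\cdot\|u)$ on $\Pi_\sigma\cap\{s_{\hat w}\ge0\}$. The state determines

$$y=\int v\,d\nu,\qquad b=\int\ell(v)\,d\nu,\qquad Bq=\kappa\,(M^\top q,\ b^\top q).$$

With $z=w(\bar\lambda)$, the potential is

$$\mathcal P=\Phi-\Lambda\int\|z-v\|\,d\nu(v).$$

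*One iteration.* Set $\lambda=(N\bar\lambda+\bar q)/(N+1)$, compute $w=w(\lambda)$, and put $W=\|w-z\|$.

If $\kappa s_w(\bar q)\ge-\Lambda(1+W)$, take a **serious step**: replace $\bar\lambda$ by $\lambda$.

Otherwise take a **null step**. Put

$$\delta=w-y,\qquad e=\ell(w)-b-M\delta,\qquad r=1+\int\|w-v\|\,d\nu(v).$$

For $t\in[0,1/(2r)]$, let $\tilde m_i=m_i+te_i\delta/(\Gamma r)$. Let $m_i'$ be its projection onto the ball of radius 2, and let $o_i=\|\tilde m_i-m_i'\|$. Let $\nu'$ be $(1-t)\nu$ plus mass $t$ at $w$. Define

$$U'(q)=U(q)+\kappa\Big[t\Big(\frac{q^\top e^2}{2r}-4s_w(q)\Big)+2\Gamma q^\top o\Big]\quad\text{if }s_w(q)\ge0,\tag{3}$$

and $U'(q)=+\infty$ otherwise. Move to $(U',M',\nu')$, with $t$ chosen to maximize the new potential.

*Ending a phase.* Check two conditions at the start of the phase, and immediately after every change of $\mathcal W$ or $\bar\lambda$.

- If $\phi(\bar\lambda)\ge\phi_0+\bar\Delta/4$, end the phase.
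- If $\min\bar F<c$, replace $\hat w$ by the minimizer of $\bar F$, evaluate $\ell(\hat w)$, and end the phase.

Lemma 4 shows that the domain of $U$ is nonempty whenever it is used.

## 4 Theoretical Analysis

We begin with the lower bounds. With $\sigma_0=0$, define

$$\omega_k=k(\sigma_{n-k+1}-\sigma_{n-k}),\qquad H_K=\sum_{k=1}^n\omega_k\min\{K,\log(n/k)\}.$$

The $\omega_k$ sum to one and express $R_\sigma$ as a mixture of top-$k$ averages.

**Theorem 1.** *Let $n\ge64K^3$ and $d\ge3K+1$. For every spectrum and every deterministic $K$-round method, there are affine $G$-Lipschitz losses such that, with $g=\frac\mu2\|\cdot\|^2$,*

$$\|\hat w-w^\star\|\ge\frac{G\,H_K}{144\,\mu K^{3/2}}.$$

*Moreover, $H_K\ge H-n\sigma_ne^{-K}$.*

**Theorem 2.** *Let $n\ge20K$ and $d\ge4K+1$. For every spectrum and every randomized $K$-round method, there are affine $G$-Lipschitz losses such that, with $g=\frac\mu2\|\cdot\|^2$ and with probability at least $2/3$,*

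$$\|\hat w-w^\star\|\ge c_1\frac{G\,\|\sigma-u\|_1}{\mu K^{3/2}}.$$

*Here $c_1>0$ is an absolute constant.*

The upper bound rests on the following one-step estimate.

**Lemma 1.** *Under Assumption 1, every null step increases $\mathcal P$ by at least $1/400$.*

**Theorem 3.** *Suppose Assumption 1 holds and $\epsilon\in(0,1]$. Algorithm 1 returns a point with $F(\hat w)-F(w^\star)\le\epsilon G^2/\mu$, and hence $\|\hat w-w^\star\|^2\le2\epsilon G^2/\mu^2$, in*

$$O\bigg(\Big(\frac{H^2+\log(2n\sigma_n/\epsilon)}{\epsilon}\Big)^{1/3}\bigg)$$

*rounds. Of these, $O(\log(2/\epsilon))$ are evaluations and the rest have $\psi=0$. The implied constants are absolute.*

Let $E_K(\sigma)$ be the minimax value of $(\mu/G)^2\|\hat w-w^\star\|^2$ over deterministic $K$-round methods and instances satisfying Assumption 1.

**Corollary 1.** *Suppose $H\ge1/10$, $3+\log(n\sigma_n)\le K\le n^{1/3}/4$ and $d\ge3K+1$. Then, for absolute constants $c_2,C_2>0$,*

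$$c_2\frac{H^2}{K^3}\le E_K(\sigma)\le C_2\frac{H^2+\log(2n\sigma_nK)}{K^3}.$$

*In this range, $\alpha$-CVaR with $\alpha n$ an integer and $\log(1/\alpha)\ge\sqrt{\log K}$ has $E_K=\Theta(\log^2(1/\alpha)/K^3)$.*

**Remark 1.** The proofs of Theorems 1 and 2 give the method the weighted gradient and let it choose where to evaluate $\ell$. On affine losses, SOREL's variance-reduced direction equals this gradient exactly. Both bounds therefore cover SOREL with its actual inner loop.

**Remark 2.** Theorem 1 of [1], in the July 2024 version, states the bound $O(G^2/(\mu^2K^2))$ with no dependence on $n$ or $\sigma$. For the maximum loss with $n\ge\max\{e^K,64K^3\}$, our Theorem 1 gives squared error at least $G^2/(144^2\mu^2K)$. The hidden constant therefore cannot be absolute. The proof in [1] treats the vector $\ell$ as $G$-Lipschitz in the Euclidean norm, where the assumption gives only $\sqrt n\,G$.

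## 5 Conclusion

For large sample size and dimension, the optimal squared error after $K$ weighted solves decays as $K^{-3}$, up to one logarithm. In the range of Corollary 1, no primal stabilizer improves on pure reweighting by more than that logarithm. We leave open whether the logarithm is necessary, how the optimal randomized error depends on $H$, and whether a method as cheap per round as SOREL can attain this rate.

# Appendix

## A Proofs

We use three standard facts [18, Section 5]:

- Marginals of log-concave functions are log-concave (Prékopa's theorem).
- A log-concave real random variable is at most its mean with probability at least $1/\mathrm e$.
- Its density is at most the reciprocal of its standard deviation.

**Lemma 2.** *If $Z$ has a log-concave density and $\Pr(Z\le0)\ge1/4$, then $\mathbb EZ\le64\,\mathbb E\max\{-Z,0\}$.*

*Proof.* Let $\varsigma$ be the standard deviation. Chebyshev's inequality gives $\mathbb EZ\le2\varsigma$. The density bound gives $\Pr(Z\le-s)\ge1/4-s/\varsigma$ for $s\ge0$. Integrating, $\mathbb E\max\{-Z,0\}\ge\varsigma/32$. ∎

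**Lemma 3.** *For a system $(U,B)$, let $x\sim f$, $q=q(x)$ and $\zeta=x-Bq$.*

*(a) $\Phi\le U(p)$ for every $p$.*

*(b) $\mathbb E\exp\langle a,\zeta\rangle\le\exp(\|a\|^2/2)$ for every $a$. In particular, $\mathbb E\zeta=0$ and $\mathbb E\langle a,\zeta\rangle^2\le\|a\|^2$.*

*(c) $\operatorname{Var}(a^\top q)\le\bar q^\top a^2/\kappa$ for every $a\in\mathbb R^n$.*

*(d) Let $(\tilde q,\tilde x)$ be a random pair with $\tilde q\in\operatorname{dom}U$, where $\tilde x$ has a log-concave density $\tilde f$. Define its excess by*

$$j=\mathbb E\Big[U(\tilde q)+\tfrac12\|\tilde x-B\tilde q\|^2+\log\big((2\pi)^{(d+1)/2}\tilde f(\tilde x)\big)\Big]-\Phi.$$

*Then $j\ge\mathrm{KL}(\tilde f\|f)$ and $j\ge\kappa\|\sqrt{\mathbb E\tilde q}-\sqrt{\bar q}\|^2$. The pair $(q,x)$ has excess zero.*

*Proof.* For (a), use $V(x)\le U(p)+\frac12\|x-Bp\|^2$ in (2). For (b), use $V(x-a)\le V(x)-\langle a,\zeta\rangle+\frac12\|a\|^2$ and translation invariance of the integral.

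For (c), let $\Phi_\theta$ be the value of (2) for the function $U(q)-\theta^\top q$. Write $\theta_i=\kappa\log\tau_i$. Since $q_i\log(q_i/\tau_i)$ is jointly convex, the corresponding $V$ is jointly convex in $(x,\tau)$. By Prékopa's theorem, $\Phi_\theta$ is convex in $\tau$. Its gradient at $\tau=\mathbf 1$ is $-\kappa\bar q$, by Danskin's theorem and dominated convergence. Therefore

$$\log\mathbb E\exp(\theta^\top q)\le\Phi-\Phi_\theta\le\kappa\sum_i\bar q_i\big(\exp(\theta_i/\kappa)-1\big).\tag{4}$$

The first inequality follows by using $q(x)$ as a candidate in the tilted minimization. Expanding (4) to second order at $\theta=0$ proves (c).

For (d), the first bound follows from $U(\tilde q)+\frac12\|\tilde x-B\tilde q\|^2\ge V(\tilde x)$, which is an equality for $(q,x)$. Applying this bound to the tilted system gives $j+\Phi-\theta^\top\mathbb E\tilde q\ge\Phi_\theta$. Combine this with (4) and take the supremum over $\theta$. The result is $j\ge\kappa\,\mathrm{KL}(\mathbb E\tilde q\|\bar q)$, which implies the second bound. ∎

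**Lemma 4.** *While a phase has not ended, $U$ has nonempty domain and $\Phi\le8\Lambda N+4\Lambda$.*

*Proof.* Fix the current $\mathcal W$, for which $\min\bar F\ge c$. We have

$$\bar F(w)=\max_{q\in\Pi_\sigma,\ \|p_i\|\le q_i}\Big\{g(w)+\sum_i\min_{v\in\mathcal W}\big[q_i\ell_i(v)+\langle p_i,w-v\rangle\big]\Big\}.$$

The expression is convex in $w$ and concave in $(q,p)$, which ranges over a compact convex set. By the minimax theorem, some $(q^*,p^*)$ makes it at least $c$ for all $w$.

Put $a_i=p_i^*/q_i^*$, with $a_i=0$ if $q_i^*=0$. Define the affine functions $h_i(w)=\min_{v\in\mathcal W}[\ell_i(v)+\langle a_i,w-v\rangle]$. For $v\in\mathcal W$,

$$\ell(v)-h(v)\ge0,\qquad q^{*\top}(\ell(v)-h(v))\le s_v(q^*).\tag{5}$$

In particular, $q^*$ satisfies every cut made so far.

Consider any null step of the phase so far, and let $\eta_i=\ell_i(w)-b_i-\langle a_i,\delta\rangle$. Then $|\eta_i|\le2r$ and $\eta=(\ell-h)(w)-\int(\ell-h)\,d\nu$. Write $s_\nu=\int s_v\,d\nu$. By (5),

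$$q^{*\top}\eta^2\le2r\big(s_w(q^*)+s_\nu(q^*)\big).\tag{6}$$

We have $\langle a_i-m_i,\delta\rangle=e_i-\eta_i$, $\|\delta\|\le r$, $tr\le1/2$ and $\Gamma\ge1$. Expanding the square and using $2e_i\eta_i\le e_i^2+\eta_i^2$ gives

$$\|a_i-\tilde m_i\|^2\le\|a_i-m_i\|^2-\frac t{\Gamma r}\Big(\frac{e_i^2}2-\eta_i^2\Big).$$

Since $\|a_i\|\le1$, projection onto the ball of radius 2 lowers the squared distance to $a_i$ by at least $2o_i$.

Let $\mathcal D=\sum_iq_i^*\|a_i-m_i\|^2$. Combining these bounds with (3), (6) and $s_{\nu'}=s_\nu+t(s_w-s_\nu)$ yields

$$\frac{U'(q^*)-U(q^*)}\kappa\le\Gamma(\mathcal D-\mathcal D')+2\big(s_\nu(q^*)-s_{\nu'}(q^*)\big).$$

Initially $\mathcal D\le1$. Also, each phase starts with $F(\hat w)\le\phi_0+\bar\Delta$, as verified in the proof of Theorem 3. Hence initially $s_\nu(q^*)\le\bar\Delta/4$. Summing over the null steps,

$$U(q^*)\le\kappa(H+\Gamma)+4\Lambda\le8\Lambda N+4\Lambda.$$

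Lemma 3(a) completes the proof. ∎

**Proof of Lemma 1.** It suffices to exhibit one suitable $t$. Primes denote the updated system. Let $x'=(x_1',x_0')\sim f'$, with $x_1'\in\mathbb R^d$. Let $q'$ be its minimizer in (2), and let $\zeta=(\zeta_1,\zeta_0)=x'-B'q'$. Define the nonnegative numbers

$$X=\kappa\,\bar q'^\top e^2/r,\qquad S=\kappa s_w(\bar q'),\qquad T=\kappa\,\bar q'^\top o,$$

$$\beta=\sqrt{Xr}+r,\qquad A_1=X/2+\Lambda r,\qquad A_2=S+\Lambda(1+W).$$

The arithmetic-geometric mean inequality gives $\beta\le10^{-4}A_1$.

These quantities are continuous in $t$, by uniqueness of the minimizer and dominated convergence. The product $t(A_1+A_2)$ vanishes at $t=0$ and is at least $\Lambda/2$ at $t=1/(2r)$. Choose $t$ so that

$$t(A_1+A_2)=1/200.\tag{7}$$

We will use $\|\delta\|\le r$ and $\|e\|_\infty\le3r$. Both $o_i$ and $\|m_i'-m_i\|$ are at most $t|e_i|$.

*Step 1: a comparison pair for the old system.* Define $\tilde x$ by

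$$\tilde x_1=x_1'-\kappa(M'-M)^\top\bar q',\qquad\tilde x_0=x_0'-t\langle\delta,\tilde x_1\rangle-t\kappa e^\top\bar q'.$$

This affine map has determinant one. So $\tilde x$ is log-concave and has the same entropy as $x'$. Put

$$\xi=\kappa(M'-M)^\top(q'-\bar q'),\qquad\chi=\kappa e^\top(q'-\bar q')-\langle\delta,\zeta_1+\xi\rangle.$$

Since $b'=b+t(e+M\delta)$, substitution gives

$$\tilde x-Bq'=(\zeta_1+\xi,\ \zeta_0+t\chi).\tag{8}$$

Let $j\ge0$ be the excess of $(q',\tilde x)$ in the old system. The pair $(q',x')$ has excess zero in the new one. By (3) and (8),

$$\Phi'-\Phi=j+t(X/2-4S)+2\Gamma T-\mathbb E\Big[\langle\zeta_1,\xi\rangle+t\zeta_0\chi+\tfrac12\|\xi\|^2+\tfrac12t^2\chi^2\Big].\tag{9}$$

*Step 2: the error terms.* Lemma 3(b,c), applied to the new system, gives

$$\operatorname{Var}(\kappa e^\top q')\le Xr,\qquad\mathbb E\|\xi\|^2\le t^2Xr,\qquad(\mathbb E\chi^2)^{1/2}\le\sqrt{Xr}+r+tr\sqrt{Xr}\le2\beta.$$

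To bound $\mathbb E\langle\zeta_1,\xi\rangle$, split $m_i'-m_i$ into $\tilde m_i-m_i$ and $m_i'-\tilde m_i$. The first parts are all parallel to $\delta$. By Cauchy–Schwarz they contribute at most $t\sqrt{Xr}$.

For the second parts, Lemma 3(b) gives, for every unit vector $a$,

$$\mathbb E[(q_i'-\bar q_i')\langle a,\zeta_1\rangle]\le\Gamma\bar q_i'+\sigma_n\mathbb E(\langle a,\zeta_1\rangle-\Gamma)_+\le\Gamma\bar q_i'+\sigma_n\exp(-\Gamma^2/2).$$

Since $\kappa\le8\Lambda/\sqrt\epsilon$, we have $\kappa n\sigma_n\exp(-\Gamma^2/2)\le1$. The second parts therefore contribute at most $\Gamma T+\max_io_i\le\Gamma T+3tr$.

The expectation in (9) is thus at most $\Gamma T+5t\beta+\frac52t^2\beta^2$, which is at most $\Gamma T+6t\beta$ by (7).

Next, let $D=\int\|z-v\|\,d\nu$. Then $r\le1+W+D$, so $D-D'=t(D-W)\ge t(r-1-2W)$. Altogether,

$$\mathcal P'-\mathcal P\ge j+t(0.999A_1-4A_2).\tag{10}$$

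If $j>1/40$, then (7) and (10) give an increase of at least $1/200$.

*Step 3: the case $j\le1/40$.* Let $Y(x)=x_0+\langle\delta,x_1\rangle$. Its mean under $f$ is $\kappa(\ell(w)-e)^\top\bar q$. Let $Z$ be $Y(\tilde x)$ minus this mean. By Lemma 3(d) and Pinsker's inequality,

$$\Pr(Z\le0)\ge1/\mathrm e-\sqrt{j/2}\ge1/4.$$

On the other hand, (8) gives

$$Z=\kappa s_w(q')-\kappa s_w(\bar q)+\mathcal N,\qquad\mathcal N=\kappa e^\top(\bar q-\bar q')+\zeta_0-(1-t)\chi.$$

The first term is nonnegative and has mean $S$. The second exceeds $\Lambda(1+W)$ because the step is null. Hence $\mathbb EZ\ge A_2-\mathbb E|\mathcal N|$ and $\mathbb E\max\{-Z,0\}\le\mathbb E|\mathcal N|$. Lemma 2 gives $A_2\le65\,\mathbb E|\mathcal N|$.

Put $p=\sqrt{\bar q}-\sqrt{\bar q'}$, so that $\bar q_i-\bar q_i'=2\sqrt{\bar q_i'}\,p_i+p_i^2$. Lemma 3(d) gives $\kappa\|p\|^2\le j$. Thus

$$|\kappa e^\top(\bar q-\bar q')|\le2\sqrt{jXr}+3jr\le\beta.$$

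It follows that $\mathbb E|\mathcal N|\le\beta+1+2\beta\le4\beta$, and so $A_2\le0.026A_1$. Now (10) gives an increase of at least $t(A_1+A_2)/2=1/400$. ∎

**Proof of Theorem 3.** We first show that each phase starts with $F(\hat w)\le\phi(\bar\lambda)+\Delta$, in the original units. After initialization, $L(\cdot,\bar\lambda)-L(\cdot,u)$ is 2-Lipschitz and $\hat w$ minimizes $L(\cdot,u)$. Hence, for every $w$,

$$L(w,\bar\lambda)\ge F(\hat w)+\tfrac12\|w-\hat w\|^2-2\|w-\hat w\|\ge F(\hat w)-2.$$

Within a phase, in its own units, strong convexity gives

$$(N+1)\big(\phi(\lambda)-\phi(\bar\lambda)\big)\ge\tfrac12\bar\Delta W^2+s_w(\bar q)+c-\phi(\bar\lambda).$$

Here $c-\phi(\bar\lambda)\ge\bar\Delta/2$. At a serious step, the right side is therefore at least

$$\bar\Delta\Big[\frac{1+W^2}2-\frac{1+W}8\Big]\ge\frac{\bar\Delta(1+W)}4.$$

So $\phi(\bar\lambda)$ never decreases, and either ending condition restores the invariant with $3\Delta/4$. Moreover, $\sum(1+W)\le N+1$ over the serious steps that do not end the phase. Each such step leaves $\Phi$ unchanged and lowers $\mathcal P$ by at most $\Lambda W$.

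At the start of a phase, $U\ge0$ and $M=0$. On the domain of $U$, the value $\kappa b^\top q$ lies in an interval of length at most $2\Lambda$. Thus $\Phi\ge-\log(1+2\Lambda/\sqrt{2\pi})\ge-\Lambda$. Strong convexity and the invariant give $\|\hat w-z\|\le\sqrt{2N}$. Hence initially $\mathcal P\ge-\Lambda(1+\sqrt{2N})$.

By Lemmas 1 and 4, the phase has at most $400\Lambda(9N+\sqrt{2N}+6)$ null steps. It therefore uses $O(N)$ rounds, at most one of which is an evaluation. Since $N\le2((H+\Gamma)^2/\Delta)^{1/3}$ and $\Delta$ decreases geometrically, summing over the phases proves the theorem. ∎

**Proof of Corollary 1.** Theorem 1 gives $H_K\ge H-\exp(-3)\ge H/2$, and with it the lower bound. For the upper bound, apply Theorem 3 with $\epsilon=C(H^2+\log(2n\sigma_nK))/K^3$ and $C$ a large constant. If this exceeds one, output the minimizer of $g$, which is within $G/\mu$ of $w^\star$. For CVaR, use $H=\log(n\sigma_n)=\log(1/\alpha)$. ∎

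## B Examples

Both constructions take $G=\mu=1$ and $\ell(w)=Aw$. The vector $A^\top\lambda$ determines the solver's output for every stabilizer. We may therefore let the method, in round $t$, receive $A^\top\lambda_t$, then choose any $w_t$ and receive $Aw_t$.

**Proof of Theorem 1.** Let $N=2K$ and $\gamma=H_K/(18N)\le1/36$. Call $h\in\{1,2,4,\dots\}$ *admissible* if $h\le N$ and $4^h\le n^{1/3}$. The value $h=1$ is admissible. For each admissible $h$, reserve a separate block $S_{h,0}$ of $\lfloor n/(2h)\rfloor$ indices, and put $p_h=h/(2N)\le1/2$.

*Construction.* We choose orthonormal vectors $v_1,\dots,v_N\in\mathbb R^d$ and vectors $\xi_1,\dots,\xi_{N-1}\in\mathbb R^n$, and set

$$2A=\sum_{s=1}^{N-1}\xi_s(v_s-v_{s+1})^\top-\gamma\mathbf 1v_1^\top.$$

For $s\le K$, the choices with index $s$ are made just after $\lambda_s$ is submitted. The remaining choices are made after the output. Take $v_s$ orthogonal to all evaluation points submitted so far, and also to $\hat w$ if $s>K$. The dimension suffices for this.

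To define $\xi_s$ on block $h$, consider the polytope of $x\in[0,1]^{S_{h,s-1}}$ such that $p_h\mathbf 1-x$ is orthogonal to $\mathbf 1$ and to the restrictions of all weight vectors submitted so far. It contains $p_h\mathbf 1$. Choose a vertex $x$. At most $K+1\le N$ of its entries are fractional. Set

$$\xi_s=p_h\mathbf 1-x\ \text{ on }S_{h,s-1},\qquad S_{h,s}=\{i\in S_{h,s-1}:x_i=0\}.$$

All other entries of $\xi_s$ are zero.

By these orthogonality conditions, $A^\top\lambda_t$ and $Aw_t$ depend only on choices with index at most $t$. All answers are therefore consistent with the final matrix.

A row of the sum defining $2A$ is zero, or $p_h(v_1-v_N)$, or $p_hv_1-x_iv_s+(x_i-p_h)v_{s+1}$. Each has norm at most $3/2$, so the losses are 1-Lipschitz.

*Surviving indices.* We have $|S_{h,s}|\ge(1-p_h)|S_{h,s-1}|-N$ and $(1-p_h)^N\ge2^{-h}$. Also $|S_{h,0}|\ge n2^{-h}-1$ and $n4^{-h}\ge n^{2/3}\ge4N^2$. Thus, for $0\le j<N$,

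$$|S_{h,j}|\ge n4^{-h}-N^2\ge n8^{-h}.$$

Let $u_{h,j}$ be the uniform distribution on $S_{h,j}$. By construction,

$$u_{h,j}^\top\xi_s=p_h\mathbf 1\{s\le j\},\qquad u^\top\xi_s=0.\tag{11}$$

*Optimal weights.* Fix $k$ and let $a=\log(n/k)$. If $a\ge\log8$, take the largest admissible $h$ with $8^h\le n/k$. Maximality gives $2h>\min\{K,a\}/\log64$. If $a<\log8$, take $h=1$. In both cases $\theta=\min\{K,a\}/(9h)\le1$. Define

$$\lambda^{(k)}=(1-\theta)u+\frac\theta N\sum_{j=0}^{N-1}u_{h,j}.$$

Its entries are at most $1/k$. In the first case they are at most $8^h/n$. In the second they are at most $(1+7\theta)/n\le\exp(a)/n$.

Therefore $\lambda^{(k)\top}v$ is at most the top-$k$ average of $v$, for every $v\in\mathbb R^n$. It follows that $\lambda^\star=\sum_k\omega_k\lambda^{(k)}$ lies in $\Pi_\sigma$. By (11), $\lambda^{\star\top}\xi_s=\gamma(N-s)/N$. Hence

$$-A^\top\lambda^\star=\frac\gamma{2N}\sum_{s=1}^Nv_s.$$

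This point minimizes $L(\cdot,\lambda^\star)$. All losses are equal there, so $\lambda^\star$ is a maximizing weight vector and the point is $w^\star$. The output is orthogonal to $v_{K+1},\dots,v_{2K}$. Thus

$$\|\hat w-w^\star\|\ge\frac{\gamma\sqrt K}{2N}=\frac{H_K}{144K^{3/2}}.$$

Finally, convexity of relative entropy gives $H\le\sum_k\omega_k\log(n/k)$. Since $\sum_{k\le a}\omega_k\le a\sigma_n$ for every $a>0$,

$$H-H_K\le\int_K^\infty\sum_{k<ne^{-s}}\omega_k\,ds\le n\sigma_ne^{-K}.\qquad∎$$

**Proof of Theorem 2.** Assume $\sigma\ne u$, and work in the first $N=4K+1$ coordinates. We use two published facts.

- By Kashin's theorem [19], there are unit vectors $b_1,\dots,b_{2N}\in\mathbb R^N$ with $\sum_j|\langle b_j,x\rangle|\ge c_0\sqrt N\|x\|$ for all $x$. Here $c_0\in(0,1]$ is absolute.
- A Haar matrix in $SO(N)$ has eigenvalues $1$ and $e^{\pm\mathrm i\theta_j}$, with $\theta_j\in[0,\pi]$. The expected counting density of these angles is $\frac2\pi\sum_{k=0}^{2K-1}\sin^2((k+\frac12)\theta)\le N/\pi$ [20, Chapter 3].

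*Construction.* Let the rows of $C\in\mathbb R^{n\times N}$ contain each $\pm b_j$ exactly $\lfloor n/(4N)\rfloor$ times, with any remaining rows zero. If the entries of a vector $v$ are symmetric about zero, Chebyshev's sum inequality gives

$$R_\sigma(v)=\sum_{i\le n/2}(\sigma_{n+1-i}-\sigma_i)|v_{[i]}|\ge\frac{\|\sigma-u\|_1\|v\|_1}{2n}.$$

Here we used $\sum_{i\le n/2}(\sigma_{n+1-i}-\sigma_i)=\min_a\|\sigma-a\mathbf 1\|_1\ge\frac12\|\sigma-u\|_1$. Hence $R_\sigma(Cx)\ge\eta\|x\|$, where $\eta=c_0\|\sigma-u\|_1/(8\sqrt N)$.

Let $Q$ be Haar distributed in $SO(N)$, with unit fixed vector $a$. Put $\gamma=\eta/(10\sqrt N)$ and

$$3A=C(I-Q)-\gamma\mathbf 1e_1^\top.$$

The rows have norm at most one.

*The minimizer.* Let $p$ be the minimum-norm solution of $(I-Q)^\top p=e_1-a_1a$. If $\|p\|\le10\sqrt N$, then

$$3R_\sigma(Aw)\ge\gamma\langle p,(I-Q)w\rangle-\gamma\langle e_1,w\rangle=-\gamma a_1\langle a,w\rangle,$$

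with equality on the span of $a$. In that case $w^\star=\gamma a_1a/3$.

Let $\tau=1/(10N)$. Some angle is below $\tau$ with probability at most $0.032$. By conjugation invariance,

$$\mathbb E\big[\|p\|^2\mathbf 1\{\min_j\theta_j\ge\tau\}\big]\le\frac1\pi\int_\tau^\pi\frac{d\theta}{2\sin^2(\theta/2)}\le6.4N.$$

Markov's inequality now gives $\Pr(\|p\|>10\sqrt N)\le0.096$. The density of a coordinate of a uniform unit vector is at most $\sqrt{N/(2\pi)}$, so $\Pr(|a_1|<1/(10\sqrt N))\le0.08$. Thus, with probability at least $0.82$,

$$Qw^\star=w^\star,\qquad\|w^\star\|\ge\gamma/(30\sqrt N).\tag{12}$$

*Finding it is hard.* The method can be simulated with $2K$ products by $Q$ or $Q^\top$. With $2K$ more, compute $x=\frac1{2K}\sum_{j=0}^{2K-1}Q^j\hat w$ and $Qx$. If (12) holds and $\|\hat w-w^\star\|\le\|w^\star\|/20$, then $\|x\|\ge\frac{19}{20}\|w^\star\|$ and

$$\|(I-Q)x\|=\frac{\|(I-Q^{2K})(\hat w-w^\star)\|}{2K}\le\frac{\|x\|}{19K}.$$

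Let $\mathcal E$ be the event that $x\ne0$ and $\|(I-Q)x\|\le\|x\|/(19K)$. It is determined by the random seed and $N-1$ products.

Now run the same procedure with $Q$ Haar distributed in the full orthogonal group. By induction, after $k$ products $Q$ is known on a subspace of dimension at most $k$, and is conditionally a uniform isometry between the orthogonal complements. For $k<N$, the determinant is therefore independent of the transcript. So $\mathcal E$ has the same probability under both signs of the determinant.

When the determinant is $-1$, the matrix $-Q$ is Haar in $SO(N)$. The event $\mathcal E$ then forces one of its angles to lie within $\pi/(38K)$ of $\pi$. This has probability at most $N/(38K)<0.14$.

Returning to $Q\in SO(N)$, with probability at least $0.68$ we have

$$\|\hat w-w^\star\|\ge\frac{\gamma}{600\sqrt N}=\frac{c_0\|\sigma-u\|_1}{48000\,N^{3/2}}.$$

Averaging over $Q$ yields a fixed instance with the same failure probability. Since $N\le5K$, the theorem follows. ∎
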